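# Trajectory reconstruction from the empirical measure of the Euler–Maruyama scheme with decreasing step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical measure $\Pi_n$ of the Euler–Maruyama (EM) scheme of a dissipative SDE records the iterates without their order. For the critical step sizes $\eta_k=\gamma/k$, it converges in law to a random measure $\Pi_\infty$ instead of the invariant measure $\pi$. We ask how much of the trajectory it retains, and prove the following:

- (i) the one-dimensional marginals of a single realization of $\Pi_\infty$ determine the whole limiting path, and hence $\pi$;
- (ii) for finite $n$, the trajectory can be estimated consistently from the separately sorted coordinates of the iterates when $\eta_k=\gamma(2+\log k)^\alpha/k$ and $0\le\alpha<\log 2/\log 3$;
- (iii) for $\eta_k=\gamma k^{-\beta}$ in dimension one, $\Pi_n$ predicts the path in the functional central limit theorem with an error that vanishes as $\beta\uparrow1$;
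- (iv) for $\eta_k=\gamma k^{-\beta}$ with $1/2\le\beta\le2/3$, the trajectory cannot be recovered in dimension one.

The positive results come from iterating the quadratic covariation of the histogram in the space variable. The same idea shows that a Brownian path is determined by its occupation measure with a positive monotone weight if and only if the weight is strictly monotone.

## 1. Introduction

Let $X$ solve the stochastic differential equation (SDE)
$$
dX_t=b(X_t)\,dt+\sigma\,dB_t\tag{1.1}
$$
in $\mathbb R^d$, with coefficients satisfying Assumption 2.1, and let $\pi$ be its invariant measure. For decreasing step sizes $\eta_k$, the EM scheme and its empirical measure are
$$
\theta_k=\theta_{k-1}+\eta_kb(\theta_{k-1})+\sigma(B_{t_k}-B_{t_{k-1}}),\qquad \Pi_n=\frac1n\sum_{k=0}^{n-1}\delta_{\theta_k},\tag{1.2}
$$
where $\theta_0$ is deterministic and $t_k=\eta_1+\dots+\eta_k$.

Pei and Xu (2025) prove a central limit theorem (CLT) and a functional CLT (FCLT) for $\Pi_n$, with normalization $n/\sqrt{T_n}$, where $T_n=\sum_{k\le n}\eta_k^{-1}$. This factor stays bounded when $\eta_k=1/k$, and their Problem 2.10 asks for the limit law in that case. As Lemma 3.3 below records, $\Pi_n$ then has a random limit, so it is not a consistent estimator of $\pi$.

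This raises a different question: *when $\Pi_n$ fails to approach $\pi$, is the information about $\pi$ lost?* We show that it is not. Decreasing step sizes leave a record of time in the roughness of the histogram, and the trajectory can be read from that record. This remains true if each coordinate is sorted separately, which also destroys the pairing between coordinates.

### 1.1. Related work

Lamberton and Pagès (2002) show that the step-weighted measure $t_n^{-1}\sum_k\eta_k\delta_{\theta_{k-1}}$ converges to $\pi$, even for $\eta_k=1/k$. Forming this measure requires the index of each iterate. Random limits of unweighted empirical measures at the rate $1/k$ were found for finite Markov chains by Dietz and Sethuraman (2007) and Bouguet and Cloez (2018). Lemma 3.3 is the routine diffusion analogue, and we claim no novelty for it.

The unweighted occupation measure of a one-dimensional Brownian motion does not determine the path. Aldous (1998) and Warren and Yor (1998) study the remaining randomness. Tissot-Daguette (2023, Appendix A) discusses the invariance of occupation measures under shuffling of time. To our recollection, the idea that an exponential clock may retain chronology also appears in that author's work. Tran, Tran and Nguyen (2026) study the recovery of temporal order for linear SDEs. We know of no earlier theorem reconstructing a one-dimensional diffusion path from one weighted occupation measure.

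Bouleau and Yor (1981) and Perkins (1982) showed that Brownian local time has quadratic variation $4\int L_t^x\,dx$ in the space variable. Lemma 3.1 is a weighted, quantitative version of this identity, and its proof follows the classical route through Tanaka's formula. Realized variances nested to depth two are used to estimate the volatility of volatility; see Vetter (2015).

### 1.2. Contributions and approach

In diffusion time, $\Pi_n$ is close to a multiple of the occupation measure with weight $w_t=\eta_n/\eta_k$ on $(t_{k-1},t_k]$. The spatial covariation of two weighted occupation densities is again a weighted occupation density, and *the weights multiply*. Starting from $w$, we therefore obtain $w^2,w^3,\dots$. Since $w$ is monotone, polynomials in $w$ can isolate short time windows, and this reveals the path. For constant steps, $w\equiv1$ and the iteration gives nothing new.

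For finite $n$, each covariation costs a power of the available precision. The Chebyshev recursion reaches degree $m$ in $\log_2m$ rounds with bounded coefficients. This allows degrees as large as a power of $\log n$, which is enough to enter the range of step sizes where the CLT holds.

### 1.3. Notations

We write $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm, $[f]$ for the Lipschitz constant of $f$, and $\iota$ for the identity function. For a polynomial $q$, put $\|q\|_\infty=\sup_{[0,1]}|q|$. The Wasserstein-1 distance is $\mathbf W_1$. Constants $c,C>0$ may change from line to line and never depend on $n$.

The $i$-th marginal of a measure $\mu$ is $\mu^i$, and
$$
\mathcal G_n=\sigma(\Pi_n^1,\dots,\Pi_n^d).
$$
Thus $\mathcal G_n$ is generated by the $d$ separately sorted lists of coordinates.

For $t\in(t_{k-1},t_k]$ put $\underline t=t_{k-1}$. The interpolated scheme is $dY_t=b(Y_{\underline t})\,dt+\sigma\,dB_t$ with $Y_0=\theta_0$, so that $Y_{t_k}=\theta_k$.

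### 1.4. Organization of this paper

Section 2 states the assumptions and results. Section 3 presents the product formula and two auxiliary lemmas, all proved in Appendix A. Sections 4–6 prove the main theorems. Appendix B proves the by-product and the lower bound.

## 2. Assumptions and main results

### 2.1. Assumptions

**Assumption 2.1.** The matrix $\sigma$ is invertible, $b$ is Lipschitz, and for some $K_1>0$ and $K_2\ge0$,
$$
\langle b(x)-b(y),x-y\rangle\le-K_1|x-y|^2+K_2,\qquad x,y\in\mathbb R^d.
$$

**Assumption 2.2.** The sequence $\sqrt k\,\eta_k$ is non-increasing, and $\tau_k:=k\eta_k$ is non-decreasing.

In particular, $\eta_1/k\le\eta_k\le\eta_1/\sqrt k$. The finite-sample results also need the steps to be near the critical ones.

**Assumption 2.3.** The integer $\lambda_n:=\lceil(1+\tau_n)\log n\rceil$ satisfies $\lambda_n\le n^{1/360}$ for all large $n$.

Under this assumption, let $J_n\ge0$ be the largest integer with $3^{J_n}\le\log n/(360\log\lambda_n)$, and put
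$$
m_n=2^{J_n}\asymp\Big(\frac{\log n}{\log\lambda_n}\Big)^{\kappa},\qquad \kappa=\frac{\log2}{\log3}.\tag{2.1}
$$

### 2.2. The main results

Let $\eta_k=\gamma/k$, and put $U_s=X_{\gamma s}$ for $s\le0$, where $X$ is a stationary solution of (1.1). By Lemma 3.3,
$$
\Pi_n\Rightarrow\Pi_\infty:=\int_{-\infty}^0e^s\delta_{U_s}\,ds .
$$

**Theorem 2.4.** *There is a Borel map $\mathcal D$ from probability measures on $\mathbb R$ to $C((-\infty,0];\mathbb R)$, the same for all $d$, all $\gamma>0$ and all $b,\sigma$ satisfying Assumption 2.1, such that almost surely*
$$
U^i=\mathcal D(\Pi_\infty^i),\qquad 1\le i\le d.
$$
*Consequently, $\pi$ is almost surely a Borel function of $(\Pi^1_\infty,\dots,\Pi^d_\infty)$, and this function does not depend on $b,\sigma,\gamma$. The laws of $(\Pi^1_\infty,\dots,\Pi^d_\infty)$ for different pairs $(\gamma b,\gamma\sigma\sigma^\intercal)$ are mutually singular.*

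We turn to finite $n$. For a polynomial $q$, define
$$
\Pi_n^{i,q}=\frac1n\sum_{k=1}^nq\Big(\frac{\eta_n}{\eta_k}\Big)\delta_{\theta^i_{k-1}}.
$$
This definition uses the order of the iterates. Nevertheless, the measure can be approximated without that order.

**Theorem 2.5.** *Suppose Assumptions 2.1–2.3 hold and $n$ is large. There are explicit signed measures $\widehat\Pi_n^{i,q}$, computed from $\Pi_n^i$, $n$, $\eta_n$ and $(\sigma\sigma^\intercal)_{ii}$, and a random variable $\Delta_n$ with $\|\Delta_n\|_2\le C\lambda_n^{-3}$, such that*
$$
|\widehat\Pi_n^{i,q}(\phi)-\Pi_n^{i,q}(\phi)|\le\|q\|_\infty\big(|\phi(0)|+[\phi]\big)\Delta_n
$$
*for all polynomials $q$ of degree less than $m_n$ and all Lipschitz $\phi:\mathbb R\to\mathbb R$.*

Choosing $q$ concentrated near one point recovers the trajectory.

**Theorem 2.6.** *Suppose Assumptions 2.1–2.3 hold and $n$ is large. There are explicit $\mathcal G_n$-measurable estimators $\widehat\theta_0,\dots,\widehat\theta_{n-1}$, which do not use $b$, such that*
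$$
\mathbb E|\widehat\theta_{k-1}-\theta_{k-1}|^2\le C\,\frac nk\,\frac{n\eta_n}{m_n},\qquad1\le k\le n.\tag{2.2}
$$
*If $\eta_k=\gamma/k$, there is also an explicit $\mathcal G_n$-measurable probability measure $\widehat\pi_n$ on $\mathbb R^d$, which does not use $b$, such that for every Lipschitz $h$,*
$$
\mathbb E|\widehat\pi_n(h)-\pi(h)|^2\le\frac{C[h]^2}{\log\log n}.\tag{2.3}
$$

**Two examples.** For $\eta_k=\gamma/k$ and $k\ge\delta n$, with $\delta>0$ fixed, the bound (2.2) has order $(\log\log n/\log n)^\kappa$. Although $\Pi_n$ is inconsistent, its marginals alone give a consistent estimator of the joint law $\pi$.

For $\eta_k=\gamma(2+\log k)^\alpha/k$ with $0<\alpha<\kappa$, the bound has order $(\log n)^{\alpha-\kappa}(\log\log n)^\kappa$, which still tends to zero. For small $\gamma$, these steps satisfy the assumptions of the CLT and FCLT of Pei and Xu.

Now let $\eta_k=\gamma k^{-\beta}$ with $1/2<\beta<1$, and let $h$ be Lipschitz. For small $\gamma$, Pei and Xu (2025, Theorem 2.7) state that, for a constant $\varsigma\ge0$ and a one-dimensional Brownian motion $B^1$,
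$$
S_n(t):=\frac1{\sqrt{T_n}}\sum_{k=1}^{\lfloor nt\rfloor}\big[h(\theta_{k-1})-\pi(h)\big]\ \Rightarrow\ \varsigma B^1_{t^{1+\beta}}\quad\text{in }D[0,1].\tag{2.4}
$$
The terminal measure $\Pi_n$ determines $S_n(1)$. For $\beta$ near $1$, it nearly determines the earlier values too.

**Theorem 2.7.** *Suppose Assumption 2.1 holds and $\eta_k=\gamma k^{-\beta}$ with $359/360<\beta<1$. Let $h$ be a Lipschitz function of one coordinate for which (2.4) holds. For every $t\in[0,1]$ there are $\mathcal G_n$-measurable variables $\widehat S_n(t)$ such that*
$$
S_n(t)-\widehat S_n(t)\Rightarrow\mathcal N(0,\varsigma_t^2),\qquad\varsigma_t^2\le C_0(1-\beta)^\kappa\varsigma^2,
$$
*where $C_0$ is an absolute constant.*

**Remark 2.1.** These results are asymptotic. The constants are far too large for practical use, and we do not claim that the exponent $\kappa$ is optimal.

### 2.3. A by-product of independent interest

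**Theorem 2.8.** *Let $w:[0,1]\to(0,\infty)$ be monotone. The path $(B^1_t)_{t\le1}$ is almost surely a Borel function of $\int_0^1w_t\delta_{B^1_t}\,dt$ if and only if $w$ is strictly monotone.*

### 2.4. Discussion of larger step sizes

Some restriction on the step sizes in Theorem 2.6 is necessary.

**Theorem 2.9.** *Let $d=1$ and suppose Assumptions 2.1 and 2.2 hold. For large $n$, every $k\in[n/3,2n/3]$ and every $\mathcal G_n$-measurable $\widehat\theta$,*
$$
\mathbb E|\widehat\theta-\theta_k|^2\ge c\min\{1,n^{2/3}\eta_n\}.
$$

Thus the range of the CLT contains both step sizes that permit reconstruction and step sizes, such as $\gamma k^{-2/3}$, that forbid it. We have not located the boundary between them.

**Problem 2.10.** In dimension one, find the largest growth rate of $n\eta_n$ that permits consistent reconstruction. In particular, decide the case $\eta_k\sim(\log k)/k$.

## 3. Decomposition, product formula and auxiliary lemmas

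### 3.1. The strategy

We use one setting for both the scheme and its limit. Let $\mathbb T$ be $[t_-,t_+]$ or $(-\infty,t_+]$. Let $Z$ be a real Itô process on $\mathbb T$ with
$$
dZ_t=\zeta_t\,dt+\sqrt v\,dB^1_t,\qquad\|Z_t\|_r+\|\zeta_t\|_r\le K_0\sqrt r\quad(t\in\mathbb T,\ r\ge2),\tag{3.1}
$$
where $v>0$ is constant. Let $w:\mathbb T\to[0,1]$ be deterministic and monotone, with $\tau:=\int_{\mathbb T}w_t\,dt<\infty$.

Write $L^x$ for the semimartingale local time of $Z$. For Lipschitz $p:[0,1]\to\mathbb R$ with $p(0)=0$, put
$$
\ell_p(x)=\int_{\mathbb T}p(w_t)\,dL^x_t.
$$
The occupation formula (Revuz and Yor, 1999, Chapter VI) gives
$$
\int_{\mathbb R}\phi(x)\ell_p(x)\,dx=v\int_{\mathbb T}p(w_t)\phi(Z_t)\,dt.\tag{3.2}
$$
For compact $\mathbb T$, Tanaka's formula gives
$$
\ell_p(x)=2\int p(w_t)\,d(Z_t-x)^+-2\int p(w_t)1_{\{Z_t>x\}}\,dZ_t.\tag{3.3}
$$
For $I=(x,y]$, put $g_I(z)=(z-x)^+-(z-y)^+\in[0,|I|]$. Subtracting two copies of (3.3) yields the decomposition
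$$
\ell_p(y)-\ell_p(x)=2M_p^I(t_+)+2R_p^I,\tag{3.4}
$$
where
$$
M_p^I(t)=\sqrt v\int_{t_-}^tp(w_s)1_I(Z_s)\,dB^1_s,\qquad R_p^I=\int p(w_t)1_I(Z_t)\zeta_t\,dt-\int p(w_t)\,dg_I(Z_t).
$$
The martingale has size about $|I|^{1/2}$, while the remainder has size about $|I|$. Moreover, $\langle M_p^I,M_q^I\rangle_{t_+}=\int_I\ell_{pq}$ by (3.2). This is why the weights multiply.

### 3.2. The product formula

For $1/\varepsilon\in\mathbb N$ and functions $f,g$ on $\mathbb R$, put $x_l=x+l\varepsilon^4$ and
$$
Q_\varepsilon(f,g)(x)=\frac1{4\varepsilon^2}\sum_{l=0}^{\varepsilon^{-2}-1}\big(f(x_{l+1})-f(x_l)\big)\big(g(x_{l+1})-g(x_l)\big).
$$

**Lemma 3.1.** *Let $r\ge2$ and $\Lambda=(1+\tau)r$. Let $p,q$ be Lipschitz and vanish at $0$. There is $C=C(K_0,v)$ such that, for $|x-y|\le1$,*
$$
\|\ell_p(x)\|_r\le C\Lambda[p],\qquad\|\ell_p(x)-\ell_p(y)\|_r\le C\Lambda[p]\,|x-y|^{1/2}.\tag{3.5}
$$
*If also $r\ge\log(1/\varepsilon)$, then*
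$$
\|Q_\varepsilon(\ell_p,\ell_q)(x)-\ell_{pq}(x)\|_r\le C\Lambda^2[p][q]\,\varepsilon.\tag{3.6}
$$

### 3.3. Estimates for the scheme

**Lemma 3.2.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) For $r\ge2$ and $s,t\ge0$, we have $\|Y_t\|_r\le C\sqrt r$ and $\|Y_t-Y_s\|_r\le C\sqrt r\min\{1,|t-s|^{1/2}\}$. The same bounds hold for a stationary solution of (1.1).*

*(b) If $X_0=x$, then $\mathbf W_1(\mathrm{Law}(X_t),\pi)\le C(1+|x|)e^{-ct}$.*

*(c) If $X$ solves (1.1) from time $t_k$ with the same Brownian motion as $Y$, then for $t\ge t_k$ and $r\in\{1,2\}$,*
$$
\|X_t-Y_t\|_r\le Ce^{C(t-t_k)}\big(\|X_{t_k}-\theta_k\|_r+\sqrt{\eta_k}\big).
$$

**Lemma 3.3.** *Suppose Assumption 2.1 holds and $\eta_k=\gamma/k$. Then $(\theta_{\lfloor nu\rfloor})_{0<u<1}\Rightarrow(U_{\log u})_{0<u<1}$ in $L^1((0,1);\mathbb R^d)$, jointly with $\Pi_n\Rightarrow\Pi_\infty$.*

## 4. Proof of Theorem 2.4 (the critical limit)

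For a probability measure $\mu$ on $\mathbb R$, define recursively
$$
f_1(x)=\lim_{j\to\infty}2^j\mu\big((x,x+2^{-j}]\big),\qquad g_k=\lim_{j\to\infty}Q_{2^{-j}}(f_1,f_k),\qquad f_{k+1}=\frac{g_k}{\int g_k}.
$$
The limits are pointwise, and any undefined or infinite expression is replaced by $0$. All these functions are jointly Borel in $(\mu,x)$, and their definition involves no parameter of the model.

Apply Section 3.1 on $(-\infty,0]$ with $Z=U^i$, $w_s=e^s$ and $v=\gamma(\sigma\sigma^\intercal)_{ii}$. Condition (3.1) follows from Lemma 3.2(a). By (3.2), the function $\rho_k=k\,\ell_{\iota^k}/v$ is the density of the probability measure $k\int_{-\infty}^0e^{ks}\delta_{Z_s}\,ds$.

Take $\mu=\Pi^i_\infty$. We claim that, almost surely, $f_k=\rho_k$ almost everywhere for every $k$. For $k=1$ this is Lebesgue's differentiation theorem. For $j\ge2$, (3.6) with $r=j$ gives
$$
\|Q_{2^{-j}}(\ell_\iota,\ell_{\iota^k})(x)-\ell_{\iota^{k+1}}(x)\|_2\le Ckj^22^{-j}.
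$$
This is summable in $j$. By Fubini's theorem, almost surely the convergence holds for almost every $x$. The operator $Q_\varepsilon$ uses finitely many translates, so it respects equality almost everywhere. Hence, if $f_k=\rho_k$, then $g_k$ is a positive multiple of $\rho_{k+1}$. The claim follows by induction.

Consequently,
$$
\frac1k\int_{\mathbb R}xf_k(x)\,dx=\int_0^1u^{k-1}Z_{\log u}\,du,\qquad k\ge1.
$$
The function $u\mapsto Z_{\log u}$ lies in $L^2(0,1)$ almost surely. These moments give its Legendre coefficients, so it is a Borel function of $\mu$ as an element of $L^2(0,1)$. The map sending a continuous square-integrable function to its $L^2$ class is a Borel injection, and it has a Borel inverse by the Lusin–Souslin theorem. This defines $\mathcal D$.

The process $U$ is ergodic by Lemma 3.2(b), so $\pi=\lim_{T\to\infty}T^{-1}\int_{-T}^0\delta_{U_s}\,ds$ almost surely.

The law of $U$ determines its quadratic variation, and it determines $\gamma b(U_s)=\lim_{t\downarrow0}t^{-1}\mathbb E[U_{s+t}-U_s\mid U_s]$. The drift is continuous, and $\pi$ has full support by Girsanov's theorem. Different pairs $(\gamma b,\gamma\sigma\sigma^\intercal)$ therefore give different stationary ergodic laws, which are mutually singular. Pulling back a separating set by $\mathcal D$ proves the last assertion. ∎

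## 5. Proof of Theorem 2.5 (reweighting)

Write $\lambda,J,m$ for $\lambda_n,J_n,m_n$, and note that $m\le\log n\le\lambda\le n^{1/360}$. Apply Section 3.1 on $[0,t_n]$ with
$$
Z=Y^i,\qquad v=(\sigma\sigma^\intercal)_{ii},\qquad w_t=\eta_n/\eta_k\quad\text{for }t\in(t_{k-1},t_k].
$$
Then $\tau=\tau_n$, and (3.1) holds with $K_0$ independent of $n$.

We have $\tau_n\Pi_n^{i,q}(\phi)=\int w_tq(w_t)\phi(Z_{\underline t})\,dt$. Hence (3.2) gives
$$
\Big|\Pi_n^{i,q}(\phi)-\frac1{v\tau_n}\int\phi\,\ell_{\iota q}\Big|\le\|q\|_\infty[\phi]\,D,\qquad D:=\frac1{\tau_n}\int w_t|Z_t-Z_{\underline t}|\,dt.\tag{5.1}
$$
By Lemma 3.2(a),
$$
\|D\|_r\le\frac{C\sqrt r}n\sum_{k\le n}\sqrt{\eta_k}\le C\sqrt r\,n^{-1/4}.\tag{5.2}
$$

**The estimators.** Let $\mathsf C_k$ be the Chebyshev polynomials of the first kind, and put $p_k(u)=1-\mathsf C_k(1-2u)$. Then $p_0=0$, $p_1=2\iota$ and $p_k(0)=0$. On $[0,1]$ we have $p_k\ge0$ and $[p_k]\le2k^2$. The Chebyshev product rule becomes
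$$
p_{k+l}=2p_k+2p_l-p_{k-l}-2p_kp_l,\qquad k\ge l.\tag{5.3}
$$
For $0\le j\le J$, set $\varepsilon_j=\lambda^{4-18\cdot3^{J-j}}$. These scales satisfy
$$
\varepsilon_0\ge n^{-1/20},\qquad\lambda^8\varepsilon_{j-1}=\varepsilon_j^3,\qquad\varepsilon_J=\lambda^{-14}.\tag{5.4}
$$

Let $\chi_x(z)=\varepsilon_0^{-2}(1-\varepsilon_0^{-2}|z-x|)^+$, which is a probability density with $[\chi_x]=\varepsilon_0^{-4}$. Start from
$$
f_{0,0}=0,\qquad f_{0,1}(x)=2v\tau_n\Pi_n^i(\chi_x).
$$
For $1\le j\le J$ and $0\le k\le2^j$, put $k'=\lceil k/2\rceil$, $k''=\lfloor k/2\rfloor$ and
$$
f_{j,k}=2f_{j-1,k'}+2f_{j-1,k''}-f_{j-1,k'-k''}-2Q_{\varepsilon_j}(f_{j-1,k'},f_{j-1,k''}).\tag{5.5}
$$
Let $\bar f_k$ be $f_{J,k}$ truncated to $[0,n]$. We shall prove that
$$
\|\bar f_k(x)-\ell_{p_k}(x)\|_2\le C\lambda^{-6},\qquad x\in\mathbb R,\ k\le m.\tag{5.6}
$$

**A good event.** Take $r=\log n$, so that $\Lambda\le\lambda$ and $r\ge\log(1/\varepsilon_j)$ for all $j$. By (5.1), (5.2), (3.5) and $n^{-1/4}\le\varepsilon_0^5$,
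$$
\|f_{0,1}(y)-\ell_{p_1}(y)\|_r\le C\lambda\big(n^{-1/4}\varepsilon_0^{-4}+\varepsilon_0\big)\le C\lambda\varepsilon_0.
$$
Fix $x$ and let $G=(x+\varepsilon_0^4\mathbb Z)\cap[x,x+1]$. Let $E$ be the event that, for all $y\in G$, $1\le j\le J$ and $0\le k,l\le m$,
$$
\begin{gathered}
|f_{0,1}(y)-\ell_{p_1}(y)|\le\lambda^7\varepsilon_0,\qquad\ell_{p_k}(y)\le\lambda^7,\\
|\ell_{p_k}(y+\varepsilon_j^4)-\ell_{p_k}(y)|\le\lambda^7\varepsilon_j^2,\qquad|Q_{\varepsilon_j}(\ell_{p_k},\ell_{p_l})(y)-\ell_{p_kp_l}(y)|\le\lambda^7\varepsilon_j.
\end{gathered}
$$
Since $[p_k]\le2\lambda^2$, Lemma 3.1 and Markov's inequality show that each inequality fails with probability at most $(C/\lambda)^{\log n}$. For large $n$ there are at most $n$ inequalities, because $G$ has at most $n^{1/5}+1$ points. Hence $\mathbb P(E^c)\le n^{-8}$ for large $n$, uniformly in $x$.

**Propagation of errors.** Define
$$
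e_j=\max\Big\{|f_{j,k}(y)-\ell_{p_k}(y)|:\ k\le2^j,\ y\in G,\ y-x\le\sum_{j<j'\le J}\varepsilon_{j'}^2\Big\}.
$$
We claim that $e_j\le\lambda^8\varepsilon_j$ on $E$. This holds for $j=0$. Suppose it holds for $j-1$, so that $e_{j-1}\le\varepsilon_j^3$ by (5.4).

The number $\varepsilon_j^4$ is a multiple of $\varepsilon_0^4$, and $\sum_j\varepsilon_j^2\le1$. So whenever $y$ is admissible in $e_j$, all points used in (5.5) at $y$ are admissible in $e_{j-1}$.

Replacing the true functions by their estimates changes each increment in $Q_{\varepsilon_j}$ by at most $2e_{j-1}$. It therefore changes $Q_{\varepsilon_j}$ by at most
$$
\frac1{4\varepsilon_j^4}\big(4\lambda^7\varepsilon_j^2e_{j-1}+4e_{j-1}^2\big)\le\lambda^7\varepsilon_j+\varepsilon_j^2.
$$
Comparing (5.5) with (5.3) gives, for large $n$,
$$
e_j\le5\varepsilon_j^3+2\big(2\lambda^7\varepsilon_j+\varepsilon_j^2\big)\le\lambda^8\varepsilon_j.
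$$
This proves the claim, and in particular $e_J\le\lambda^{-6}$.

On $E$ we have $0\le\ell_{p_k}(x)\le n$, so truncation does not increase the error. By Hölder's inequality and (3.5), the contribution of $E^c$ to the norm in (5.6) is at most $(n+C\lambda^3)n^{-2}$. This proves (5.6).

**Conclusion.** Let $\deg q<m$. In the basis $\mathsf C_k(1-2u)$, the coefficients of $uq(u)$ are bounded by $2\|q\|_\infty$. They sum to zero, because $uq(u)$ vanishes at $0$. Hence
$$
uq(u)=\sum_{k=1}^mc_k(q)p_k(u),\qquad|c_k(q)|\le2\|q\|_\infty.
$$
Define
$$
\widehat\Pi_n^{i,q}(dx)=\frac1{v\tau_n}\sum_{k=1}^mc_k(q)\bar f_k(x)1_{\{|x|\le\lambda\}}\,dx.
$$
By (5.1) and (3.2), the asserted inequality holds for coordinate $i$ with
$$
\Delta_n=\frac{2(1+\lambda)}{v\tau_n}\sum_{k=1}^m\int_{-\lambda}^{\lambda}|\bar f_k-\ell_{p_k}|\,dx+\frac1{\tau_n}\int w_t(1+|Z_t|)1_{\{|Z_t|>\lambda\}}\,dt+D.
$$
Each term has $L^2$ norm at most $C\lambda^{-3}$. For the first, use (5.6), $m\le\lambda$ and $\tau_n\ge\eta_1$. For the second, use $1_{\{|Z_t|>\lambda\}}\le\lambda^{-3}|Z_t|^3$. For the third, use (5.2). Summing over $i$ completes the proof. ∎

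## 6. Proofs of Theorems 2.6 and 2.7 (reconstruction)

### 6.1. Proof of Theorem 2.6

**Proof of (2.2).** Put $u_k=\eta_n/\eta_k$. Assumption 2.2 gives $k/l\le u_k/u_l\le\sqrt{k/l}$ for $k\le l$, and in particular $u_l\ge l/n$. Therefore, for all $k,l\le n$,
$$
\frac{|l-k|}{2n}\le|u_l-u_k|\le\frac{u_k}k|l-k|.\tag{6.1}
$$
Lemma 3.2(a) gives
$$
\mathbb E|\theta_{l-1}-\theta_{k-1}|^2\le C\eta_k|l-k|.\tag{6.2}
$$
Indeed, if $l\ge k/2$, the intervening steps are at most $2\eta_k$. If $l<k/2$, then $\eta_k|l-k|\ge\eta_1/2$.

Let $s$ be the largest odd integer with $4(s-1)<m$, so that $s\asymp m$. We use the Jackson kernel
$$
F(y)=\Big(\frac{\mathsf C_s(y)}{sy}\Big)^4,
$$
which is a polynomial of degree less than $m$. Since $|\mathsf C_s(y)|=|\sin(s\arcsin y)|$ on $[-1,1]$, we have
$$
0\le F(y)\le\min\{1,(s|y|)^{-4}\}\quad(|y|\le1),\qquad F(y)\ge c\quad(|y|\le1/s).
$$

Put
$$
N_k=\sum_{l=1}^nF(u_l-u_k),\qquad q_k(u)=\frac{nF(u-u_k)}{N_k},\qquad\widehat\theta^{\,i}_{k-1}=\widehat\Pi_n^{i,q_k}(\iota).
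$$
By (6.1) and $k/u_k\le n$, at least $k/(su_k)$ indices $l$ satisfy $|u_l-u_k|\le1/s$. Hence
$$
N_k\ge\frac{ck}{su_k},\qquad\|q_k\|_\infty\le\frac{Cs\tau_n}{\tau_k}\le C\lambda.
$$

The measure $\Pi_n^{i,q_k}$ is a probability measure. Jensen's inequality, (6.1) and (6.2) give
$$
\mathbb E|\Pi_n^{i,q_k}(\iota)-\theta^i_{k-1}|^2\le\frac{C\eta_k}{N_k}\sum_{j\ge1}j\min\Big\{1,\Big(\frac{2n}{sj}\Big)^4\Big\}\le C\,\frac{su_k\eta_k}k\,\frac{n^2}{s^2}\le C\,\frac nk\,\frac{\tau_n}m.
$$
By Theorem 2.5, $\mathbb E|\widehat\theta^{\,i}_{k-1}-\Pi_n^{i,q_k}(\iota)|^2\le C\lambda^{-4}\le C\tau_n/m$. This proves (2.2).

**Proof of (2.3).** Let $k_0=\lceil n/\sqrt m\rceil$ and $T=t_n-t_{k_0}$. Then $T\sim\frac\gamma2\log m\asymp\log\log n$. Define
$$
\widehat\pi_n=\frac1T\sum_{k=k_0+1}^n\eta_k\delta_{\widehat\theta_{k-1}}.
$$
Let $X$ solve (1.1) from $X_{t_{k_0}}=\theta_{k_0}$. For $k_0<k\le n$ and $t\in(t_{k-1},t_k]$, (2.2) and Lemma 3.2 give
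$$
\|\widehat\theta_{k-1}-X_t\|_2\le Cm^{-1/4}+Ce^{CT}\sqrt{\eta_{k_0}}\le Cm^{-1/4},\qquad\|X_t\|_2\le C.
$$
Put $\bar h=h-\pi(h)$. By the Markov property and Lemma 3.2(b), $|\mathbb E\,\bar h(X_t)\bar h(X_{t'})|\le C[h]^2e^{-c|t-t'|}$ on $[t_{k_0},t_n]$. Hence
$$
\|\widehat\pi_n(h)-\pi(h)\|_2\le C[h]\big(m^{-1/4}+T^{-1/2}\big),
$$
which proves (2.3). ∎

### 6.2. Proof of Theorem 2.7

Let $J\ge0$ be the largest integer with $3^J<1/(360(1-\beta))$, and put $m=2^J$. Then $m\ge(1080(1-\beta))^{-\kappa}$. Since $\log\lambda_n/\log n\to1-\beta$, we have $m_n\ge m$ for large $n$.

Let $q$ be the Chebyshev expansion of $1_{[0,t^\beta]}$ on $[0,1]$, truncated to degrees less than $m$. The $k$-th coefficient of this indicator is $O(1/k)$, uniformly in $t$, and the Chebyshev weight is bounded below. Thus, with an absolute constant $C$,
$$
\int_0^1\big|1_{[0,t^\beta]}(y)-q(y)\big|^2dy\le C/m.\tag{6.3}
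$$

Write $h(x)-\pi(h)=\phi(x^i)$, and define $\widehat S_n(t)=nT_n^{-1/2}\widehat\Pi_n^{i,q}(\phi)$. We have $\eta_n/\eta_k=(k/n)^\beta$ and $nT_n^{-1/2}\le C\lambda_n^{1/2}$. Theorem 2.5 therefore gives
$$
\widehat S_n(t)-\int_0^1q(u^\beta)\,dS_n(u)\to0\quad\text{in }L^2.
$$
By integration by parts, the integral is a continuous functional of $S_n$ in the uniform norm. So (2.4) shows that $S_n(t)-\widehat S_n(t)$ has a centered Gaussian limit with variance
$$
\varsigma^2\int_0^1\big|1_{[0,t]}(u)-q(u^\beta)\big|^2\,d(u^{1+\beta}).
$$
Under $y=u^\beta$, the measure $d(u^{1+\beta})$ has density $(1+1/\beta)y^{1/\beta}\le3$. The result follows from (6.3). ∎

## Appendix A. Proofs of the lemmas in Section 3

### A.1. Proof of Lemma 3.1

Assume $[p]=[q]=1$, so that $|p(w)|,|q(w)|\le w$ and $[pq]\le2$. First let $\mathbb T$ be compact. We use two facts.

The first is that, for a continuous local martingale $M$ starting at $0$ and $r\ge2$,
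$$
\big\|\sup_t|M_t|\big\|_r\le C\sqrt r\,\big\|\langle M\rangle_{t_+}^{1/2}\big\|_r,\tag{A.1}
$$
with an absolute constant (Barlow and Yor, 1982, Proposition 4.2).

The second is integration by parts. For a continuous semimartingale $G$,
$$
\int p(w_t)\,dG_t=\int_{[t_-,t_+)}(G_{t_+}-G_s)\,\nu_p(ds),\qquad\nu_p([t_-,t]):=p(w_{t+}).\tag{A.2}
$$
The deterministic measure $\nu_p$ has total variation at most $2$, because $w$ is monotone.

**Proof of (3.5).** Apply (A.2) and Minkowski's inequality to the first integral in (3.3). Apply (3.1) and (A.1) to the second. This gives
$$
\|\ell_p(x)\|_r\le C\sqrt r\,(1+\tau+\sqrt\tau)\le C(1+\tau)\sqrt r.
$$
For an interval $I$ with $|I|\le1$, put $O(I)=v\int w_t1_I(Z_t)\,dt=\int_I\ell_\iota$. Then
$$
\|O(I)\|_r\le C(1+\tau)\sqrt r\,|I|.\tag{A.3}
$$
Since $\langle M_p^I\rangle_{t_+}\le O(I)$, (A.1) gives
$$
\big\|\sup_t|M_p^I(t)|\big\|_r\le C\Lambda|I|^{1/2}.\tag{A.4}
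$$

By (A.2) and Hölder's inequality,
$$
|R_p^I|\le\big(O(I)/v\big)^{1-1/r}\Big(\int w_t|\zeta_t|^r\,dt\Big)^{1/r}+2|I|.
$$
The second factor in the product has $L^{2r}$ norm at most $\tau^{1/r}K_0\sqrt{2r}$. Using (A.3) with exponent $2r$, we obtain
$$
\|R_p^I\|_r\le C\Lambda|I|^{1-1/r}.\tag{A.5}
$$
As $r\ge2$, (3.4), (A.4) and (A.5) prove (3.5).

**Proof of (3.6).** Let $I_l=(x_l,x_{l+1}]$. These $\varepsilon^{-2}$ intervals have length $\varepsilon^4$ and partition $I=(x,x+\varepsilon^2]$. Since $r\ge\log(1/\varepsilon)$, (A.5) gives $\|R_p^{I_l}\|_{2r}\le C\Lambda\varepsilon^4$. Hence, by (3.4) and (A.4),
$$
\Big\|Q_\varepsilon(\ell_p,\ell_q)(x)-\varepsilon^{-2}\sum_lM_p^{I_l}(t_+)M_q^{I_l}(t_+)\Big\|_r\le C\Lambda^2\varepsilon^2.
$$

Itô's formula and (3.2) give
$$
\sum_lM_p^{I_l}(t_+)M_q^{I_l}(t_+)=\int_I\ell_{pq}+N_{t_+},\qquad N=\sum_l\int\big(M_p^{I_l}\,dM_q^{I_l}+M_q^{I_l}\,dM_p^{I_l}\big).
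$$
Let $M^*$ be the supremum of $|M_p^{I_l}(t)|\vee|M_q^{I_l}(t)|$ over $l$ and $t$. By (A.4),
$$
\|M^*\|_{2r}\le(2\varepsilon^{-2})^{1/(2r)}C\Lambda\varepsilon^2\le C\Lambda\varepsilon^2.
$$
The intervals $I_l$ are disjoint, so $\langle N\rangle_{t_+}\le4(M^*)^2O(I)$. By (A.1) and (A.3), $\|N_{t_+}\|_r\le C\Lambda^2\varepsilon^3$.

Finally, (3.5) gives $\|\varepsilon^{-2}\int_I\ell_{pq}-\ell_{pq}(x)\|_r\le C\Lambda\varepsilon$. Adding the three errors proves (3.6).

**The half-line.** None of the constants depends on $t_-$. Letting $t_-\to-\infty$, monotone convergence shows that $\ell_\iota(x)<\infty$ almost surely. Dominated convergence then applies to every $\ell_p(x)$, and Fatou's lemma transfers the estimates. ∎

### A.2. Proof of Lemma 3.2

(a) For small $\eta$, Assumption 2.1 gives $|x+\eta b(x)|^2\le(1-K_1\eta/2)|x|^2+C\eta$. Let $K_3=\|\sigma\|_{\rm op}^2$. For a standard Gaussian vector $\xi$ and $2aK_3\eta<1$,
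$$
\mathbb Ee^{a|y+\sqrt\eta\,\sigma\xi|^2}\le(1-2aK_3\eta)^{-d/2}\exp\Big(\frac{a|y|^2}{1-2aK_3\eta}\Big).
$$
Take $0<a\le K_1/(8K_3)$ and put $s_k=\log\mathbb Ee^{a|\theta_k|^2}$. Jensen's inequality gives
$$
s_k\le(1-K_1\eta_k/4)s_{k-1}+C\eta_k
$$
beyond an index $k_0$ that does not depend on $a$. The first $k_0$ iterates are Lipschitz functions of finitely many Gaussian variables, so $s_0,\dots,s_{k_0}$ are finite for small $a$. Thus $\sup_ks_k<\infty$, and $\|\theta_k\|_r\le C\sqrt r$. The bounds for $Y$ follow from its equation and the linear growth of $b$.

For small $a$, the generator $\mathcal A$ of (1.1) satisfies $\mathcal Ae^{a|x|^2}\le C-e^{a|x|^2}$. Hence $\pi(e^{a|\cdot|^2})<\infty$, and the stationary bounds follow in the same way.

(b) Eberle (2016, Corollary 2) shows that, for constant invertible $\sigma$ and a Lipschitz drift that is strictly dissipative at large distances, the semigroup satisfies $\mathbf W_1(\mu P_t,\nu P_t)\le Ce^{-ct}\mathbf W_1(\mu,\nu)$. Take $\mu=\delta_x$ and $\nu=\pi$.

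(c) The noise cancels in $X-Y$, so
$$
|X_t-Y_t|\le|X_{t_k}-\theta_k|+[b]\int_{t_k}^t\big(|X_s-Y_s|+|Y_s-Y_{\underline s}|\big)\,ds.
$$
Take norms, and apply (a) and Gronwall's lemma. ∎

### A.3. Proof of Lemma 3.3

Fix $\delta\in(0,1/2)$ and put $k=\lceil\delta n\rceil$, so that $t_n-t_k\to\gamma\log(1/\delta)$. Comparing $Y$ with the solution started from $\theta_k$, Lemma 3.2 gives $\limsup_n\mathbf W_1(\mathrm{Law}(\theta_n),\pi)\le C\delta^{c\gamma}$. Since $\delta$ is arbitrary, this distance tends to zero.

We can therefore choose a stationary solution $X$, driven by $B$ after $t_k$, with $\|X_{t_k}-\theta_k\|_1\to0$. We have $t_{\lfloor nu\rfloor}-t_n\to\gamma\log u$ uniformly on $[2\delta,1]$. Lemma 3.2(a) and (c) then give
$$
\limsup_n\,\mathbb E\int_0^1|\theta_{\lfloor nu\rfloor}-X_{t_n+\gamma\log u}|\,du\le C\delta.
$$
The process $(X_{t_n+\gamma\log u})_u$ has the law of $(U_{\log u})_u$, which proves the convergence in $L^1$. The measures $\Pi_n$ and $\Pi_\infty$ are the images of Lebesgue measure under the two paths, and taking this image is continuous on $L^1$. ∎

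## Appendix B. Proofs of Theorems 2.8 and 2.9

### B.1. Proof of Theorem 2.8

We may assume $w\le1$. Apply Section 3.1 with $Z=B^1$ and $v=1$. The given measure has density $\ell_\iota$. As in Section 4, it determines every $\ell_{\iota^k}$, and hence $\int_0^1w_t^kB^1_t\,dt$ for all $k\ge1$.

Suppose $w$ is strictly monotone. If $g\in L^2(0,1)$ is orthogonal to all $w^k$ with $k\ge1$, then the image of $w_tg_t\,dt$ under $w$ has all moments zero, so it vanishes. Since $w$ is positive and injective, $g=0$. Thus the functions $w^k$ span a dense subspace of $L^2(0,1)$, and Gram–Schmidt orthogonalization recovers $B^1$.

Otherwise, $w$ is constant on some interval $[s,t]$ with $s<t$. Let $s'$ be the last time in $[s,t]$ at which $B^1$ equals $B^1_s$; almost surely $s'>s$. Given $s'$ and the path outside $(s,s')$, the path on $[s,s']$ is a Brownian bridge with equal endpoints. Reversing this bridge produces another Brownian motion with the same weighted occupation measure. It differs from $B^1$ almost surely, so no reconstruction map exists. ∎

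### B.2. Proof of Theorem 2.9

We twice use the entropy inequality $\nu'(E)\log(1/\nu(E))\le\mathrm{KL}(\nu'\|\nu)+\log2$. When the relative entropy is bounded, it turns a positive lower bound on $\nu'(E)$ into one on $\nu(E)$.

**Comparison with constant steps.** Put
$$
j=\lfloor\min\{1/\eta_n,n^{2/3}\}\rfloor,\qquad N=8j,\qquad k_0=k-j,\qquad\eta=\eta_{k_0}.
$$
For large $n$ we have $k_0\ge n/4$, $k_0+N<n$ and $\eta_n\le\eta\le4\eta_n$. By Lemma 3.2(a), there is a constant $R$ with $\mathbb P(|\theta_{k_0}|\le R)\ge1/2$. Let $\mathbb P'$ be the law of the scheme conditioned on this event.

Define $\mathbb Q$ from $\mathbb P'$ by replacing the $N$ transitions after $k_0$ with centered Gaussian steps of variance $\sigma^2\eta$. Under $\mathbb Q$,
$$
\theta_{k_0+l}=\theta_{k_0}+|\sigma|\sqrt\eta\,V_l,\qquad0\le l\le N,
$$
where $V$ is a standard Gaussian random walk. The ratios $\rho_l=\eta/\eta_{k_0+l}$ lie in $[1,1+N/k_0]$. Hence
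$$
\mathrm{KL}(\mathbb Q\|\mathbb P')=\sum_{l=1}^N\Big(\frac{\rho_l-1-\log\rho_l}2+\frac{\eta_{k_0+l}}{2\sigma^2}\,\mathbb E_{\mathbb Q}\,b(\theta_{k_0+l-1})^2\Big)\le C\Big(\frac{N^3}{n^2}+N\eta(1+N\eta)\Big)\le C.
$$
It therefore suffices to prove $\mathbb Q(E)\ge c$ for
$$
E=\big\{|\widehat\theta-\theta_k|\ge\tfrac14|\sigma|\sqrt{j\eta}\big\}.
$$

**Reversing a loop.** Let $g$ be the last index $l\le N$ with $|V_l|\le1$. The number of such indices in $[N/2,N]$ has mean at least $c\sqrt N$ and second moment at most $CN$. So $\mathbb Q(g\ge N/2)\ge c$.

Condition on a value $g\ge N/2$ and on all iterates other than $\theta_{k_0+1},\dots,\theta_{k_0+g-1}$. The conditional law $\nu$ of $(V_1,\dots,V_{g-1})$ is that of a Gaussian bridge from $0$ to $V_g$. Reversing this vector leaves $\Pi_n$, and hence $\widehat\theta$, unchanged. It maps $\nu$ to the law $\nu'$ of the bridge from $V_g$ to $0$.

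The two bridges have the same covariance, whose inverse is the discrete Dirichlet Laplacian. Their means at $l$ differ by $V_g(2l/g-1)$. Since $|V_g|\le1$,
$$
\mathrm{KL}(\nu'\|\nu)\le\tfrac12(2+4/g)\le2.
$$

Under $\nu$, the variable $V_j-V_{g-j}$ is Gaussian with variance $2j(g-2j)/g\ge j$. So $|V_j-V_{g-j}|\ge\sqrt j/2$ with probability at least $1/2$. On that event, $E$ occurs for the vector or for its reversal. Thus $\nu(E)+\nu'(E)\ge1/2$, and the entropy inequality gives $\nu(E)\ge c$.

Hence $\mathbb Q(E)\ge c$ and $\mathbb P(E)\ge c$. It follows that $\mathbb E|\widehat\theta-\theta_k|^2\ge cj\eta\ge c\min\{1,n^{2/3}\eta_n\}$. ∎
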